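\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,times}
\usepackage[algo2e,ruled]{algorithm2e}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\fB}{\mathfrak B}
\newcommand{\e}{\epsilon}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\sgn}{\mathrm{sgn}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{The Minimax Bandit Regret of Automata-based Expert Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online learning with bandit feedback against an adaptive adversary, where the benchmark is the set of expert sequences accepted by a weighted automaton. We define a bandit analogue of Rademacher complexity and prove that it determines the minimax regret within a factor of $3$, for every automaton, number of experts and horizon. Within the same factor, we identify all achievable comparator-dependent regret bounds. For automata describing shifting experts, we evaluate the complexity up to a factor $O(\sqrt{\log T})$ and give an efficient matching algorithm that needs only a unigram model of the automaton. For general automata, even over two experts, the minimax regret is NP-hard to approximate within a polynomial factor, and reversing time can change it by a polynomial factor. The characterization extends to contextual bandits with any finite policy class and to sleeping experts.
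\end{abstract}

\section{Introduction}

In prediction with expert advice, a fixed expert is a weak benchmark when the environment changes. \citet{HW98} therefore compared the learner with sequences of experts that shift $k$ times, and \citet{MY17} with the sequences accepted by an arbitrary weighted finite automaton (WFA). If the automaton accepts $K$ sequences of length $T$, their algorithm has regret $O(\sqrt{T\log K})$. They conclude by noting that importance weighting carries their results over to bandit feedback. With $N$ experts, this yields the bound $O(\sqrt{NT\log K})$ of EXP4 \citep{ACFS02}. That bound sees the automaton only through $K$, and it can be polynomially too large. It leaves open how hard it is to compete with a \emph{given} automaton.

With full information, such questions have a general answer. For two experts, the minimax regret against any set of sequences is a Rademacher average \citep{Cover65,CL06}. Sequential Rademacher complexity plays this role for general classes \citep{RST15}, and offset versions of it govern comparator-dependent bounds \citep{FRS15}. These quantities are suprema over random processes in which no learner appears.

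The theory for bandit feedback is less complete. Minimax duality and the information ratio give general upper bounds \citep{RV16,BDKP15,LS19}. The decision-estimation coefficient also gives lower bounds, but the gap between the two grows with the logarithm of the number of comparators \citep{FRSS22}. For automata, $\log K$ is the main term of interest and can be polynomial in $T$. Optimal trade-offs between comparators are known for fixed arms \citep{L15} and, in the worst case over classes of given sizes, for nested policy classes \citep{MZ21}. We know of no complexity measure that was shown to be tight for every class.

In this paper, we give such a measure for adaptive adversaries. It is tight within a factor of $3$ for every set of expert sequences, and it also covers the weighted regret of \citet{MY17} (Section~\ref{sec:complexity}). The new step is the lower bound. It turns any environment that is hard for Thompson sampling into one that is hard for an arbitrary given algorithm.

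We then apply the characterization to automata (Section~\ref{sec:approx}). For shifting automata, we obtain an explicit rate and an efficient algorithm. For general automata, we show that there is no efficiently computable formula unless $\mathrm P=\mathrm{NP}$, and no formula that ignores the direction of time. Section~\ref{sec:contexts} treats contexts and sleeping experts.

\section{Learning setup}

Let $\Sigma$ be a set of $N$ experts and $\cC$ a WFA over $\Sigma$. We write $\cC_T$ for the set of sequences of length $T$ with positive weight, $K=|\cC_T|\geq 1$ for its size, and $q$ for the distribution on $\cC_T$ proportional to the weights. Any non-empty subset of $\Sigma^T$ arises in this way.

At round $t$, the adversary chooses a loss vector $l_t\in[0,1]^N$. The algorithm $\cA$ draws an expert $i_t$ from a distribution $p_t$ and observes only $l_t[i_t]$. The adversary is \emph{adaptive}: it may randomize, and $l_t$ may depend on $i_1,\ldots,i_{t-1}$. The distribution $p_t$ is a function of the history $H_{t-1}=(i_s,l_s[i_s])_{s<t}$. This includes algorithms with private randomness, for which we take $p_t$ to be the conditional law of $i_t$ given the history.

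The regret of $\cA$ against a sequence $x$, and the minimax regret of $\cC$, are
\[
\Reg_T(\cA,x)=\sup_{\text{adversary}}\E\sum_{t=1}^T\big(l_t[i_t]-l_t[x_t]\big),
\qquad
R_T(\cC)=\inf_{\cA}\max_{x\in\cC_T}\Reg_T(\cA,x).
\]
The comparator is fixed outside the expectation, so this is the notion often called pseudo-regret. Following \citet{MY17}, we also consider the minimax \emph{weighted} regret
\[
W_T(\cC)=\inf_{\cA}\max_{x\in\cC_T}\big\{\Reg_T(\cA,x)+\log[Kq(x)]\big\}.
\]
More generally, a function $B\colon\cC_T\to\mathbb R$ is \emph{achievable} if one algorithm satisfies $\Reg_T(\cA,x)\leq B(x)$ for all $x\in\cC_T$.

Our upper bounds also hold against oblivious adversaries, while our lower bounds use adaptivity. The two models differ: optimal adaptation to an unknown number of shifts is impossible against adaptive adversaries \citep{MZ21}, but possible up to logarithmic factors against oblivious ones \citep{Z26}.

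\section{Bandit Rademacher complexity}
\label{sec:complexity}

A \emph{signal} $S$ for $\cC_T$ consists of a finite probability space with a filtration $\cF_0\subseteq\cdots\subseteq\cF_T$, a random sequence $X\in\cC_T$, and $\cF_t$-measurable pairs $(I_t,\e_t)\in\Sigma\times\{\pm1\}$. Writing
\[
\mu_t[a]=\P(X_t=a\mid\cF_{t-1}),
\]
we require that
\begin{itemize}
\item[(S1)] given $\cF_{t-1}$ and $X$, the expert $I_t$ has law $\mu_t$;
\item[(S2)] given $\cF_{t-1}$ and $I_t$, the sign $\e_t$ is uniform.
\end{itemize}
The \emph{value} of $S$ and the \emph{bandit Rademacher complexity} of $\cC$ are
\[
\val(S)=\E\sum_{t=1}^T\e_t\,\frac{1_{I_t=X_t}}{\mu_t[X_t]},
\qquad
\fB_T(\cC)=\sup_S\val(S).
\]
The usual Rademacher average is the largest correlation that a random comparator can have with an array of uniform signs. Here there is one sign per round. It is placed on an expert drawn from the conditional law of the comparator itself, and it is importance-weighted.

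\begin{theorem}
\label{th:main}
Let $\cC$ be any WFA and let $B\colon\cC_T\to\mathbb R$.
\begin{itemize}
\item[(i)] If $\val(S)\leq\E B(X)$ for every signal $S$, then $B$ is achievable.
\item[(ii)] If $B$ is achievable, then $\val(S)\leq3\,\E B(X)$ for every signal $S$.
\end{itemize}
In particular,
\[
\tfrac13\,\fB_T(\cC)\leq R_T(\cC)\leq\fB_T(\cC),
\]
and
\[
\sup_S\big\{\tfrac13\val(S)+\E\log[Kq(X)]\big\}\leq W_T(\cC)\leq\sup_S\big\{\val(S)+\E\log[Kq(X)]\big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. Part (i) uses minimax duality and Thompson sampling, as in \citet{BDKP15} and \citet{LS19}. The algorithm it produces is not efficient.

The difficulty in part (ii) is that an algorithm need not explore according to $\mu_t$. It may concentrate on informative experts and learn $X$ much faster than the signal reveals it. Our adversary responds in two ways. First, whenever $p_t[a]>\mu_t[a]$, it replaces the sign at $a$ by pure noise with probability $1-\mu_t[a]/p_t[a]$. The algorithm then learns no more than the signal reveals. This also reduces the advantage of $X$, so the adversary adds a toll to each expert. The toll paid for the extra exploration makes up for all but a constant fraction of the loss in advantage.

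Given a prior on pairs (adversary, comparator $X$), Thompson sampling draws $i_t$ from the posterior law of $X_t$. The proof shows that, in the worst case over priors, no other exploration rule improves on it by more than a factor of $3$.

\begin{corollary}
\label{cor:ts}
For every $\cC$ and every finitely supported prior on pairs consisting of a deterministic adaptive adversary and a sequence in $\cC_T$, the Bayesian regret of Thompson sampling is at most $3R_T(\cC)$.
\end{corollary}

{\bf Lower bounds from forks}. By Theorem~\ref{th:main}, a lower bound only requires exhibiting a signal. The following construction provides many.

Let $J$ be a finite random variable that determines disjoint sets of rounds $D_1,\ldots,D_r$, called \emph{forks}, and a \emph{marked} expert $a_i$ for each fork. Let $\sigma_1,\sigma_2,\ldots$ be uniform signs, independent of each other and of $J$. A random sequence $X\in\cC_T$ is \emph{forked} if:
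\begin{itemize}
\item for $t$ outside the forks, $X_t$ is determined by $J$;
\item for $t\in D_i$, $X_t$ is determined by $(J,\sigma_i)$, and $X_t=a_i$ exactly when $\sigma_i=1$.
\end{itemize}

\begin{lemma}
\label{lem:fork}
Let $X$ be forked, let $\cE_0\subseteq\cdots\subseteq\cE_T$ be generated by functions of $J$, and let $\bar\mu_t[a]=\P(X_t=a\mid\cE_{t-1})$. Suppose that $\bar\mu_t[a_i]\leq\theta_i$ for all $t\in D_i$, where $\theta_i$ is determined by $J$. Then
\[
\fB_T(\cC)\geq\frac18\,\E\sum_{i=1}^r\min\Big\{|D_i|,\sqrt{|D_i|/\theta_i}\Big\}.
\]
\end{lemma}

Thus each binary choice offered by the automaton costs the square root of its length, and more if its marked expert is unlikely. Appendix~\ref{app:tools} proves the lemma, together with an upper bound that includes the EXP4 rate $\fB_T(\cC)\leq\sqrt{2(N-1)T\log K}$.

\section{Approximation algorithms}
\label{sec:approx}

\citet{MY17} reduce the cost of learning by replacing $\cC$ with an $n$-gram model. We show that, under bandit feedback, a suitable unigram model is nearly optimal for every shifting automaton. We then turn to general automata.

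\subsection{Unigram models for shifting automata}

Call a deterministic automaton \emph{shifting} if no transition enters its initial state, every other state has a self-loop, all transitions entering a state have the same label, and there are no other cycles. An \emph{itinerary} is the label $s_1\cdots s_r$ of an accepting path that takes no self-loop. By determinism, consecutive letters of an itinerary differ. The accepted sequences are the words $s_1^{n_1}\cdots s_r^{n_r}$ with all $n_i\geq1$. The $k$-shifting and hierarchical families of \citet{MY17} are of this form.

We discard experts that occur in no itinerary and assume that $N\geq2$ remain. Define
\begin{equation}
\label{eq:kappa}
\kappa=\min_{\pi}\ \max_{\text{itineraries }s}\ \sum_{i}\frac1{\pi[s_i]},
\end{equation}
where $\pi$ ranges over distributions on $\Sigma$. This resembles the minimum $\infty$-R\'enyi divergence problem for unigram models, with $1/\pi$ in place of $\log(1/\pi)$ and with each run counted once. The objective is convex, and a longest-path computation gives its value and a subgradient. Problem~\eqref{eq:kappa} can therefore be solved offline, to any fixed relative accuracy, in polynomial time.

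\begin{algorithm2e}[t]
\DontPrintSemicolon
$\pi\gets$ a solution of \eqref{eq:kappa};\quad $\eta\gets2\sqrt{\kappa\log(\kappa T)/T}$;\quad $p_1\gets\pi$\;
\For{$t\gets1$ \KwTo $T$}{
draw $i_t\sim p_t$ and observe $l_t[i_t]$\;
$\hat l_t[a]\gets 1_{a=i_t}\,l_t[a]/p_t[a]$ for all $a$\;
$p_{t+1}[a]\gets\max\big\{\pi[a]/T,\ p_t[a]\,e^{\eta\pi[a](z-\hat l_t[a])}\big\}$, with $z$ chosen so that $\sum_ap_{t+1}[a]=1$\;
}
\caption{\textsc{UnigramBandit}.}
\label{alg:unigram}
\end{algorithm2e}

\begin{theorem}
\label{th:shift}
For every shifting automaton $\cC$ and every $T\geq4\kappa$,
\[
\frac{\sqrt{\kappa T}}{1000}\leq R_T(\cC)\leq2\sqrt{\kappa T\log(\kappa T)}+1,
\]
and Algorithm~\ref{alg:unigram} achieves the upper bound.
\end{theorem}

The proof is in Appendix~\ref{app:shift}. The algorithm combines two known devices: mirror descent with one learning rate per expert \citep{BDHN19} and projection for tracking \citep{HW01}. The content of the theorem is that the learning rates given by \eqref{eq:kappa} capture all the useful structure of the automaton, up to a factor $O(\sqrt{\log T})$. Each round requires a one-dimensional search for $z$ with $O(N)$ work per step, whatever the size of $\cC$.

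For $k$ shifts, $\kappa=(k+1)N$. For sequences that visit the experts in a fixed order, $\kappa=N^2$, as for $N-1$ unrestricted shifts. For sequences that either are constant or shift at most $N$ times between two given experts, $\kappa=O(N)$. In this last case, the EXP4 bound is too large by a factor of about $\sqrt N$.

\subsection{General automata}

In a general automaton, some competitors may use an expert precisely when others have a choice to make about it. Following the former then provides free exploration for the latter. This effect can encode an arbitrary graph.

Let $\Sigma=\{0,1\}$, let $G,G'$ be graphs on $[n]$ with $n\geq2$, and let $T=n^3$. Divide the rounds into $n$ blocks, each made of $n$ segments of length $n$. \emph{Lane} $i$ is the set of sequences that
\begin{itemize}
\item equal $1_{\{i,j\}\in G}$ throughout block $j$, for each $j<i$;
\item take an arbitrary constant value on each segment of block $i$;
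\item equal $1_{\{i,j\}\in G'}$ throughout block $j$, for each $j>i$.
\end{itemize}
The union of the lanes is accepted by an automaton $\cC(G,G')$ with $O(nT)$ states. Let $\hom(G)$ be the largest size of a clique or an independent set of $G$.

\begin{theorem}
\label{th:graph}
There is a universal constant $c$ such that, for all $G$ and $G'$,
\[
\tfrac1{48}\,n^{3/2}\sqrt{\hom(G)}\leq R_T\big(\cC(G,G')\big)\leq c\,n^{3/2}\sqrt{\hom(G)}\,\log n.
\]
\end{theorem}

Neither bound depends on $G'$, although $G$ and $G'$ play symmetric roles in the definition.

\begin{corollary}
\label{cor:hard}
The following hold with two experts.
\begin{itemize}
\item[(a)] For every $\delta>0$, it is NP-hard to approximate $R_T(\cC)$ within a factor $T^{1/12-\delta}$, given a deterministic automaton $\cC$ and $T$ in unary.
\item[(b)] There are automata whose minimax regret exceeds that of their reversal by a factor $\Omega(T^{1/6}/\log^{3/2}T)$.
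\end{itemize}
\end{corollary}

Both results are proved in Appendix~\ref{app:graph}. With full information and two experts, the minimax regret is $\E\max_{x\in\cC_T}\sum_t\e_tx_t$ for independent uniform signs $\e_t$ \citep{Cover65,CL06}. It can be estimated by sampling and longest paths, and it does not depend on the order of the rounds. Bandit feedback destroys both properties. By (b), no function of cardinalities, entropies, Hamming covering numbers or ordinary Rademacher averages approximates $R_T(\cC)$ within a polylogarithmic factor. A characterization must take the direction of time into account, as $\fB_T$ does through its filtration.

\section{Extension to contexts and sleeping experts}
\label{sec:contexts}

Let $Z$ be a finite set of contexts and $\Pi$ a class of policies $x\colon Z\to\Sigma$. Each context $z$ has an awake set $A(z)\subseteq\Sigma$ containing $x(z)$ for all $x\in\Pi$. At round $t$, the adaptive adversary also announces a context $z_t$, and the algorithm must choose from $A(z_t)$. Regret against $x$ is measured against the sequence $x(z_t)$.

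Taking $A(z)=\Sigma$ gives adversarial contextual bandits. Taking contexts to be awake sets and policies to be rankings gives the sleeping model of \citet{KNS10}. A signal for $\Pi$ is defined as before, with $X\in\Pi$, an $\cF_{t-1}$-measurable context $z_t$, and $X_t=X(z_t)$.

\begin{theorem}
\label{th:contexts}
Parts (i) and (ii) of Theorem~\ref{th:main} hold for every such class $\Pi$ and every $B\colon\Pi\to\mathbb R$. In particular, the minimax regret of $\Pi$ lies between $\frac13\sup_S\val(S)$ and $\sup_S\val(S)$.
\end{theorem}

The proof is at the end of Appendix~\ref{app:main}.

\section{Conclusion}

We characterized, within a factor of $3$, the regret bounds achievable with bandit feedback against adaptive adversaries, for any automaton or finite policy class. For shifting automata, the characterization yields an explicit rate, attained efficiently up to a factor $O(\sqrt{\log T})$. For general automata, the minimax value is hard to approximate. This does not rule out an efficient algorithm that is nearly minimax without computing that value, and we do not know whether one exists. A characterization for oblivious adversaries also remains open.

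\appendix

\section{Proof of Theorem~\ref{th:main}}
\label{app:main}

For a signal, let $F_t$ denote the atom of $\cF_t$ that occurs. When $\mu_t[a]>0$, define
\[
h_t(x,a)=\E[\e_t\mid F_{t-1},X=x,I_t=a],
\qquad
m_t[a]=\E[h_t(X,a)\mid F_{t-1},X_t=a].
\]
Set both to zero otherwise. They lie in $[-1,1]$. By (S1), $I_t$ and $X$ are independent given $F_{t-1}$. Together with (S2), this gives
\begin{equation}
\label{eq:h}
\E[h_t(X,a)\mid F_{t-1}]=0,
\qquad
\val(S)=\E\sum_th_t(X,X_t)=\E\sum_{t,a}\mu_t[a]\,m_t[a].
\end{equation}

\begin{proof}[Proof of (i) and of Corollary~\ref{cor:ts}]
Fix a finitely supported prior on pairs (deterministic adversary, $X$), and run Thompson sampling. Let $\bar l_t[a]=\E[l_t[a]\mid H_{t-1}]$. Put $I_t=i_t$ and, using fresh randomness, draw a sign $\e_t$ with mean $\bar l_t[i_t]-l_t[i_t]\in[-1,1]$. Let $\cF_t$ be generated by $H_t$ and $\e_1,\ldots,\e_t$.

Given $H_t$, these signs are independent of the adversary and of $X$. Hence $\mu_t=p_t$, and (S1) holds. Given $\cF_{t-1}$, the draw $i_t$ is independent of $(l_t,X)$. This implies (S2), and also
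\[
\E\Big[\e_t\frac{1_{I_t=X_t}}{\mu_t[X_t]}\Big]
=\E\big[\bar l_t[X_t]-l_t[X_t]\big]
=\E\big[l_t[i_t]-l_t[X_t]\big].
\]
The last step uses that $X_t$ and $i_t$ have the same conditional law. Thus the Bayesian regret of Thompson sampling is the value of a signal. Corollary~\ref{cor:ts} follows from this and part (ii).

For (i), it suffices to handle losses in $\{0,1\}$. Indeed, an algorithm can replace each observed loss by a Bernoulli variable with that mean. It then faces a randomized adversary with binary losses, and its expected regret is unchanged.

With binary losses, consider the finite zero-sum game in which one player chooses a deterministic algorithm and the other a deterministic adversary and a sequence $x$. The payoff is the regret against $x$ minus $B(x)$. Against any mixed strategy of the second player, Thompson sampling has expected payoff $\val(S)-\E B(X)\leq0$. By the minimax theorem, one randomized algorithm has expected payoff at most zero against every adversary and every $x$.
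\end{proof}

\begin{proof}[Proof of (ii)]
Fix a signal $S$ and an algorithm achieving $B$.

\emph{The adversary.} It draws $(X,F_0)$ from the signal and simulates the signal one step at a time. At round $t$ it knows $F_{t-1}$ and $H_{t-1}$, and hence $\mu_t,h_t,m_t$ and $p_t$. Let
\[
\theta_t[a]=\min\{1,\mu_t[a]/p_t[a]\},
\]
with $\theta_t[a]=1$ if $p_t[a]=0$. Independently for each expert $a$, it declares $a$ \emph{live} with probability $\theta_t[a]$. It then draws a sign $\sigma_t[a]$, with mean $h_t(X,a)$ if $a$ is live and mean zero otherwise. It sets
\[
l_t[a]=\frac{4-4\,\sgn(m_t[a])\,\sigma_t[a]+|m_t[a]|}{9}\in[0,1].
\]
After seeing $i_t$, it advances the simulation:
\begin{itemize}
\item If $i_t$ is live, it sets $(I_t,\e_t)=(i_t,\sigma_t[i_t])$.
\item Otherwise, it draws $I_t$ with probability proportional to $(\mu_t-p_t)_+$, and draws a fresh sign $\e_t$ with mean $h_t(X,I_t)$.
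\end{itemize}
Finally, it draws $F_t$ from its law in the signal given $(F_{t-1},X,I_t,\e_t)$.

\emph{What the algorithm learns.} Condition on $(X,F_{t-1},H_{t-1})$. The probability that $i_t=a$ and $a$ is live is $\min\{p_t[a],\mu_t[a]\}$. The probability that $i_t$ is not live is
\[
\sum_a(p_t[a]-\mu_t[a])_+=\sum_a(\mu_t[a]-p_t[a])_+ .
\]
Thus $(i_t,I_t)$ is the maximal coupling of $p_t$ and $\mu_t$. The joint law of $(I_t,\e_t,F_t,i_t,\sigma_t[i_t])$ can therefore be generated in the opposite order:
\begin{enumerate}
\item Draw $(I_t,\e_t,F_t)$ from its law in the signal given $(F_{t-1},X)$.
\item With probability $\min\{1,p_t[I_t]/\mu_t[I_t]\}$, set $(i_t,\sigma_t[i_t])=(I_t,\e_t)$. Otherwise, draw $i_t$ with probability proportional to $(p_t-\mu_t)_+$ and let $\sigma_t[i_t]$ be uniform.
\end{enumerate}
The first step does not use $H_{t-1}$, and the second does not use $X$. The observed loss is a function of $(F_{t-1},i_t,\sigma_t[i_t])$, and $F_t$ determines $(F_{t-1},I_t,\e_t)$. By induction on $t$, the pair $(X,F_t)$ has the same law as in the signal, and
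\begin{equation}
\label{eq:indep}
H_t\text{ is independent of }X\text{ given }F_t .
\end{equation}

\emph{The regret.} Now condition only on $(F_{t-1},H_{t-1})$. Given $X$ as well, $\sigma_t[a]$ has mean $\theta_t[a]h_t(X,a)$ and is independent of $i_t$. By \eqref{eq:h} and \eqref{eq:indep}, the conditional expectations of $9\,l_t[i_t]$ and $9\,l_t[X_t]$ are, respectively,
\[
4+\sum_ap_t[a]\,|m_t[a]|
\qquad\text{and}\qquad
4+\sum_a\mu_t[a]\,(1-4\theta_t[a])\,|m_t[a]| .
\]
Their difference is
\[
\sum_a|m_t[a]|\,\big(p_t[a]-\mu_t[a]+4\theta_t[a]\mu_t[a]\big).
\]
Drop the indices in the last factor. If $p\leq\mu$, it equals $p+3\mu\geq3\mu$. If $p>\mu$, it equals $p+4\mu^2/p-\mu\geq3\mu$. Summing over $t$ and using \eqref{eq:h},
\[
\E\sum_t\big(l_t[i_t]-l_t[X_t]\big)\geq\frac13\,\E\sum_{t,a}\mu_t[a]\,|m_t[a]|\geq\frac13\val(S).
\]
The sequence $X$ was drawn before the first round. Given $X=x$, our construction is an adaptive adversary, so its expected regret against $x$ is at most $B(x)$. The left-hand side is therefore at most $\E B(X)$.
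\end{proof}

The bounds on $R_T$ and $W_T$ follow by taking $B(x)=b$ and $B(x)=b-\log[Kq(x)]$ for a constant $b$.

\begin{proof}[Proof of Theorem~\ref{th:contexts}]
Include $z_1,\ldots,z_t$ in the history $H_{t-1}$. In (i), the game is still finite and $z_t$ is $\cF_{t-1}$-measurable. Thompson sampling chooses only awake experts, since $X_t\in A(z_t)$. In (ii), the adversary announces the context $z_t$ of the simulated signal. This is a function of $F_{t-1}$, so \eqref{eq:indep} is preserved. All other steps are unchanged.
\end{proof}

\section{Bounds on the complexity}
\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:fork}]
We build a signal recursively, with $\cF_t$ generated by $\cE_t$ and $(I_u,\e_u)_{u\leq t}$. Let
\[
\Delta_i=\min\{1,(\theta_i|D_i|)^{-1/2}\},
\qquad
s_{i,t}=\E[\sigma_i\mid J,\cF_{t-1}].
\]
Draw $I_t\sim\mu_t$ with fresh randomness. If $t\in D_i$ and $I_t=a_i$, draw $\e_t$ with mean $\Delta_i(\sigma_i-s_{i,t})/2$. Otherwise draw it uniformly.

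Given $(J,\cF_{t-1})$, the expert $I_t$ has law $\mu_t$ and $\e_t$ is an independent uniform sign. So this is a signal. Moreover, the likelihood of $(I_u,\e_u)_{u<t}$ given $J$ depends on $J$ only through $\cE_{t-1}$. Hence $J$ has the same law given $\cF_{t-1}$ as given $\cE_{t-1}$. Given $J$, each possible value of $X_t$ has probability at least $1/2$, so
\[
\P(X_t=a\mid J,\cF_{t-1})\leq2\,\P(X_t=a\mid J).
\]
Averaging over $J$ gives $\mu_t\leq2\bar\mu_t$.

Condition on $J$. Each observation depends on at most one of the signs $\sigma_i$, so they remain independent under the posterior. By Bayes' rule, the martingale $s_{i,t}$ starts at zero and moves only when $t\in D_i$ and $I_t=a_i$, in which case it moves by $\e_t\Delta_i(1-s_{i,t}^2)/2$. Therefore
\[
\E[s_{i,t}^2\mid J]\leq|D_i|\cdot2\theta_i\cdot\Delta_i^2/4\leq1/2 .
\]
Rounds outside the forks contribute zero to the value. A round $t\in D_i$ contributes
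\[
\E\Big[1_{\sigma_i=1}\,\frac{\Delta_i(1-s_{i,t})}2\Bigm|J\Big]
=\frac{\Delta_i}4\,\E[1-s_{i,t}^2\mid J]\geq\frac{\Delta_i}8 .
\]
Summing over the forks and averaging over $J$ proves the lemma.
\end{proof}

The next lemma is a conditional form of the information-ratio argument of \citet{RV16}. We write $\mathrm{Ent}$ for Shannon entropy and omit terms with $\mu_t[a]=0$.

\begin{lemma}
\label{lem:info}
Fix a signal. Let $J'$ be a function of $X$, let $J$ be a function of $J'$, and let $\chi_t\in\{0,1\}$ be determined by $(F_{t-1},J)$. Put
\[
\xi_t[a]=\P(X_t=a\mid F_{t-1},J')-\P(X_t=a\mid F_{t-1},J).
\]
Then
\[
\E\sum_{t,a}\chi_t\,h_t(X,a)\,\xi_t[a]
\leq\sqrt{2\,\mathrm{Ent}(J'\mid J)\ \E\sum_{t,a}\chi_t\frac{\xi_t[a]^2}{\mu_t[a]}} .
\]
\end{lemma}

\begin{proof}
Let $g_t[a]=\E[h_t(X,a)\mid F_{t-1},J']-\E[h_t(X,a)\mid F_{t-1},J]$. The variable $\xi_t[a]$ is determined by $(F_{t-1},J')$ and has mean zero given $(F_{t-1},J)$. So we may replace $h_t(X,a)$ by $g_t[a]$ on the left-hand side.

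By Pinsker's inequality, two signs whose means differ by $g$ have relative entropy at least $g^2/2$. By (S1), $\E\sum_a\mu_t[a]g_t[a]^2$ is thus at most twice the mutual information between $J'$ and $(I_t,\e_t)$ given $(F_{t-1},J)$. That information is at most
\[
\mathrm{Ent}(J'\mid F_{t-1},J)-\mathrm{Ent}(J'\mid F_t,J).
\]
Sum over $t$ and apply the Cauchy--Schwarz inequality.
\end{proof}

If $J$ is constant, then $\E[\xi_t[a]^2\mid F_{t-1}]\leq\mu_t[a](1-\mu_t[a])$, and the bound is at most
\begin{equation}
\label{eq:top}
\sqrt{2(N-1)T\,\mathrm{Ent}(J')}.
\end{equation}
Taking $J'=X$ and $\chi_t=1$, and using \eqref{eq:h}, gives $\fB_T(\cC)\leq\sqrt{2(N-1)T\log K}$.

\section{Proof of Theorem~\ref{th:shift}}
\label{app:shift}

\begin{proof}[Lower bound]
Suppose first that every itinerary has length at least two. For a distribution $\nu$ on itineraries, let $n_a$ be the expected number of occurrences of $a$. The function $\sum_an_a/\pi[a]$ is linear in $\nu$ and convex in $\pi$. By the minimax theorem, there is a $\nu$ for which the solution $\pi$ of \eqref{eq:kappa} minimizes this function, with value $\kappa$. The minimizer is proportional to $\sqrt{n_a}$, so
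\[
n_a=\kappa\,\pi[a]^2 .
\]
Set $d_a=\lfloor T/(4\kappa\pi[a])\rfloor$. Since $T\geq4\kappa$, we have $d_a\geq T/(8\kappa\pi[a])$.

Let $J$ consist of three independent items: an itinerary $s_1\cdots s_r\sim\nu$, a fair coin, and a uniform offset $u\in\{0,\ldots,\lfloor T/2\rfloor\}$. For $i<r$, let $a_i=s_i$ if the coin shows heads and $a_i=s_{i+1}$ otherwise. Form the word
\[
w=s_1\,w_1\,s_2\,w_2\cdots w_{r-1}\,s_r .
\]
Here $w_i$ is a fork of length $d_{a_i}$. It repeats $a_i$ if $\sigma_i=1$ and repeats the other letter of $\{s_i,s_{i+1}\}$ otherwise. By \eqref{eq:kappa},
\[
|w|\leq r+\sum_id_{s_i}\leq\kappa+T/4\leq T/2 .
\]
Hence $X=s_1^u\,w\,s_r^{T-u-|w|}$ is a forked sequence in $\cC_T$.

Take every $\cE_t$ to be trivial. Since the offset is uniform, for all $t$,
\[
\P(X_t=a)\leq b_a:=\P(s_1=a)+\P(s_r=a)+\frac2T\,\E[\text{number of $a$'s in }w],
\]
and $\sum_ab_a\leq3$. Call $a$ \emph{good} if $b_a\leq6\pi[a]$. The good experts have total $\pi$-mass at least $1/2$.

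In Lemma~\ref{lem:fork}, take $\theta_i=6\pi[a_i]$ if $a_i$ is good and $\theta_i=1$ otherwise. For good $a$ we have $6\pi[a]d_a\geq1$, so a fork marked with $a$ contributes
\[
\frac18\sqrt{\frac{d_a}{6\pi[a]}}\geq\frac1{8\pi[a]}\sqrt{\frac T{48\kappa}} .
\]
Each position of the itinerary is marked with probability at least $1/2$. The expected number of forks marked with $a$ is thus at least $n_a/2=\kappa\pi[a]^2/2$. Summing over good experts,
\begin{equation}
\label{eq:long}
\fB_T(\cC)\geq\frac1{32}\sqrt{\frac{\kappa T}{48}} .
\end{equation}

In general, let $\kappa_1$ be the number of one-letter itineraries. Let $\kappa_2$ be the value of \eqref{eq:kappa} for the longer itineraries and the experts that occur in them, or zero if there are none. Both are at most $\kappa$. Mixing the two optimal distributions in the proportion $\kappa_1:\kappa_2$ shows that $\kappa\leq\kappa_1+\kappa_2$.

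If $\kappa_2\geq\kappa/2$, apply \eqref{eq:long} to the longer itineraries. This gives $\fB_T(\cC)\geq\sqrt{\kappa T}/314$. Otherwise $\kappa_1>\kappa/2\geq N/2\geq1$. Let $J$ be a uniform ordered pair of distinct one-letter itineraries, with a single fork of length $T$ choosing between them. Lemma~\ref{lem:fork} with $\theta_1=1/\kappa_1$ gives $\fB_T(\cC)\geq\sqrt{\kappa_1T}/8$. In both cases, Theorem~\ref{th:main} completes the proof.
\end{proof}

\begin{proof}[Upper bound]
Every expert occurs in an itinerary, so $1/\pi[a]\leq\kappa$ for all $a$, and $N\leq\kappa$. Algorithm~\ref{alg:unigram} is mirror descent over the distributions $p\geq\pi/T$, with Bregman divergence
\[
D(u,p)=\sum_a\frac{u[a]\log(u[a]/p[a])-u[a]+p[a]}{\eta\pi[a]} .
\]
Its unprojected update is $\tilde p_t[a]=p_t[a]e^{-\eta\pi[a]\hat l_t[a]}$. Fix $x\in\cC_T$ and let $u_t[a]=(1-1/T)1_{a=x_t}+\pi[a]/T$. The three-point identity and the Pythagorean inequality give
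\[
\hat l_t\cdot(p_t-u_t)\leq D(u_t,p_t)-D(u_t,p_{t+1})+D(p_t,\tilde p_t).
\]
Since $e^{-y}-1+y\leq y^2/2$ for $y\geq0$, the last term is at most $\frac\eta2\sum_a\pi[a]p_t[a]\hat l_t[a]^2$. Its expectation is at most $\eta/2$. The remaining terms sum to
\[
\sum_{t,a}\frac{u_t[a]\log(p_{t+1}[a]/p_t[a])+p_t[a]-p_{t+1}[a]}{\eta\pi[a]} .
\]
This sum has three parts.
\begin{itemize}
\item The part from $1_{a=x_t}$ telescopes on each run of $x$. A run of expert $a$ gives at most $\log(\kappa T)/(\eta\pi[a])$, for a total of at most $\kappa\log(\kappa T)/\eta$.
\item The part from $\pi/T$ telescopes to at most $N\log\kappa/(\eta T)\leq N/\eta$.
\item The part from $p_t-p_{t+1}$ telescopes to at most $N/\eta$.
\end{itemize}
Since $\kappa T\geq16$, the sum is at most $2\kappa\log(\kappa T)/\eta$. The estimates $\hat l_t$ are conditionally unbiased, and replacing $u_t$ by $x_t$ costs at most $1$ in total. Therefore
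\[
\Reg_T(\cA,x)\leq\frac{\eta T}2+\frac{2\kappa\log(\kappa T)}\eta+1=2\sqrt{\kappa T\log(\kappa T)}+1 .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{th:graph}}
\label{app:graph}

Write $k=\hom(G)$, and let $j(t)$ be the block containing round $t$.

\begin{proof}[Lower bound]
Let $U$ be an independent set or a clique of $G$ of size $k$. Mark the expert $a=1$ in the first case and $a=0$ in the second. Let $J$ be uniform on $U$, and let $X$ be uniform on lane $J$. Its forks are the $n$ segments of block $J$. Let $\cE_{t-1}$ be generated by $\min\{J,j(t)\}$, and let $\cE_T=\cE_{T-1}$.

During block $j=J$, this reveals only that $J\geq j$. No lane $i\in U$ with $i>j$ uses $a$ in block $j$. Hence
\[
\bar\mu_t[a]=\frac1{2\,|\{i\in U:i\geq j\}|} .
\]
With probability at least $1/2$, $J$ is among the first $\lceil k/2\rceil$ elements of $U$, and then $\bar\mu_t[a]\leq1/k$. Since $k\leq n$, Lemma~\ref{lem:fork} gives $\fB_T\geq n\sqrt{nk}/16$. Now apply Theorem~\ref{th:main}.
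\end{proof}

\begin{proof}[Upper bound]
Fix a signal, and let $J$ be the first lane containing $X$. Define
\[
w_t[i]=\P(J=i\mid F_{t-1}),
\qquad
y_t[a]=\P(X_t=a\mid F_{t-1},J),
\qquad
\xi_t[a]=1_{X_t=a}-y_t[a].
\]
By \eqref{eq:h},
\[
\val(S)=\E\sum_{t,a}h_t(X,a)\big(y_t[a]-\mu_t[a]\big)+\E\sum_{t,a}h_t(X,a)\,\xi_t[a].
\]
By \eqref{eq:top}, the first term is at most $\sqrt{2T\log n}$.

In the second term, $\xi_t$ vanishes unless $J=j(t)$. Let $\chi_t$ indicate that $w_t[j(t)]\geq1/T$. The event that $J=j(t)$ and $\chi_t=0$ has probability at most $1/T$, so rounds with $\chi_t=0$ contribute at most $2$ in total. Since $\mathrm{Ent}(X\mid J)\leq n\log2$, Lemma~\ref{lem:info} gives
\begin{equation}
\label{eq:V}
\val(S)\leq\sqrt{2T\log n}+2+\sqrt{2nV},
\qquad
V=\E\sum_{t,a}\chi_t\frac{\xi_t[a]^2}{\mu_t[a]} .
\end{equation}

Let $P_j^a$ be the set of lanes $i>j$ that use expert $a$ in block $j$. Fix $t$, put $j=j(t)$, and suppose that $\chi_t=1$. With $y=\P(X_t=a\mid F_{t-1},J=j)$, we have
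\[
\E[\xi_t[a]^2\mid F_{t-1}]\leq w_t[j]\,y,
\qquad
\mu_t[a]\geq w_t[j]\,y+\sum_{i\in P_j^a}w_t[i].
\]
The ratio of the two left-hand sides is therefore at most $w_t[j]/(w_t[j]+\sum_{i\in P_j^a}w_t[i])$.

Fix one of the $n^2$ positions within a block. Let $t_j$ be the round at that position in block $j$, and put $u_j=w_{t_j}[j]$. For $i>j$, the martingale property gives $w_{t_j}[i]=\E[u_i\mid F_{t_j-1}]$. This is the step that uses the direction of time. By Jensen's inequality, the contribution to $V$ of this position and of expert $a$ is at most
\begin{equation}
\label{eq:graphsum}
\E\sum_{j:\,u_j\geq1/T}\frac{u_j}{u_j+\sum_{i\in P_j^a}u_i} .
\end{equation}

Sums of this kind are familiar from feedback graphs \citep{ACDK15}. We give a direct bound. The set $P_j^a$ consists of the later neighbors of $j$ in $G$ if $a=1$, and in the complement of $G$ if $a=0$. Both graphs have independence number at most $k$.

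Split the indices with $u_j\geq1/T$ into at most $1+\log_2T$ classes, within each of which the $u_j$ differ by at most a factor of two. If $j$ has $d_j$ later neighbors in its class, its term in \eqref{eq:graphsum} is at most $2/(1+d_j)$. For an integer $d\geq1$, the vertices of a class with $d_j<d$ can be colored greedily, from last to first, with $d$ colors. There are thus at most $dk$ of them. Consequently, the $r$th smallest value of $1+d_j$ in a class is at least $r/k$, and the class contributes at most $2k(1+\log n)$.

Summing over classes, experts and positions gives $V=O(n^2k\log^2n)$. By \eqref{eq:V}, $\val(S)=O(n^{3/2}\sqrt k\log n)$. Theorem~\ref{th:main} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hard}]
(a) For every $\gamma>0$, it is NP-hard to approximate the independence number $\alpha$ of a $v$-vertex graph within a factor $v^{1-\gamma}$ \citep{Zuck07}. Let $G$ consist of $v$ disjoint copies of such a graph, and let $G'$ be empty. Cliques of $G$ have size at most $v$, so $\hom(G)=v\alpha$. Here $n=v^2$ and $T=v^6$. By Theorem~\ref{th:graph}, an approximation of the minimax regret within $T^{1/12-\delta}$ approximates $\alpha$ within $O(v^{1-12\delta}\log^2v)$.

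To make the automaton deterministic, prefix each sequence with $\lceil\log_2n\rceil$ symbols naming its lane. This changes the horizon and the minimax regret by at most the length of the prefix.

(b) Let $G$ be empty, so that $\hom(G)=n$. Choose $G'$ with $\hom(G')=O(\log n)$; such graphs exist by \citet{E47}. Reversing time exchanges $G$ and $G'$, up to renumbering the vertices. By Theorem~\ref{th:graph}, the minimax regret falls from $\Omega(n^2)$ to $O(n^{3/2}\log^{3/2}n)$. Since $n=T^{1/3}$, the ratio is $\Omega(T^{1/6}/\log^{3/2}T)$.
\end{proof}

\end{document}
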